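# ADMISSIBILITY AND THE STEIN EFFECT IN ESTIMATING THE MEAN FUNCTION OF A COMPOUND CYCLIC POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compound cyclic Poisson process with known period is observed, together with its jumps, on a bounded interval containing at least one period. We ask whether the mean squared error of the natural unbiased estimator of its mean function, summed over finitely many times, can be lowered uniformly. Let $d$ be the number of linearly independent values to be estimated. If the jump law is arbitrary with finite variance, an improvement exists exactly when $d\ge3$. If the jump law ranges over a regular natural exponential family with cumulant function $\kappa$, an improvement exists whenever $\int(1+\kappa_+)^{1-d}$ converges at an end of the parameter interval. The converse holds provided $|\kappa'|\le C(1+\kappa_+)$. In particular, for Poisson jumps and for normal jumps with known variance, the Stein effect begins at $d=2$.

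2020 Mathematics Subject Classification: 62C15, 62G05, 62M09.

Keywords and phrases: compound cyclic Poisson process, mean function, admissibility, Stein effect, integral test.

## 1. Introduction

Let $\{N(t),t\ge0\}$ be a Poisson process whose intensity $\lambda$ is unknown, locally integrable and periodic with a known period $\tau>0$. Write $\Lambda(t)=\int_0^t\lambda(s)\,ds$ and suppose that $\theta=\Lambda(\tau)/\tau>0$. The points of the process carry independent jumps $X_1,X_2,\dots$, which are independent of the points and have a common law $F$ with mean $\mu$ and finite variance $\sigma^2$. The compound cyclic Poisson process and its mean function are

$$Y(t)=\sum_{l=1}^{N(t)}X_l,\qquad \psi(t)=\mathbf EY(t)=\mu\Lambda(t).\tag{1.1}$$

The data are the points in $[0,n]$ and their jumps, where $n\ge\tau$ is fixed. These assumptions are in force throughout.

Ruhiyat, Mangku and Purnaba [13] estimated $\psi(t)$ consistently by multiplying the average jump by an estimator of $\Lambda(t)$. Mangku, Ruhiyat and Purnaba [9] gave expansions, as $n\to\infty$, for the bias and variance of a version of this product. We study whether another estimator can have a mean squared error that is never larger and sometimes smaller. If none can, the product is called admissible.

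For the two factors separately, much is known. Under squared error, independent Poisson counts are admissible for one or two means and inadmissible for three or more (Peng [11]; see also [4, 5, 7]). Other losses are treated in [6, 14], and shrinkage for Poisson processes in [12]. For a fixed sample size, the sample mean is admissible nonparametrically [10], and also in a natural exponential family whose parameter space is the whole line (Karlin [8]). Berger [1] found Stein effects in dimension two for gamma scale parameters.

These results do not cover the product, in which all counts multiply one sample mean whose sample size is the total count. We show that admissibility of the product depends on the tails of the jump family. For regular natural exponential families we obtain an integral test, which is necessary for admissibility in general and sufficient under a growth condition. For example, two Poisson counts and a normal sample mean are each admissible, but their product is not when the jumps are normal with known variance. The test also leads to a complete answer for finitely many times in the nonparametric model of [9].

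Our lower bound uses the method of Blyth [2] in the form given by Brown and Hwang [5], with an induction over supports of the kind used in [4, 10]. Integral criteria for admissibility go back to Karlin [8] and Brown [3]. The improved estimators use Peng's harmonic weights and the Poisson identity of [7, 11]. The new ingredients are priors concentrated near the level sets of $\log\Lambda(n)-\kappa$, and a correction based on the length of an initial run of large jumps.

Section 2 defines the estimators and states the results. Four lemmas are proved in Section 3, and the theorems in Section 4.

## 2. The Estimators and Results

For $t>0$ and $0\le s<\tau$, let $g_t(s)$ be the number of integers $k\ge0$ with $s+k\tau<t$, and extend $g_t$ periodically. Then $\Lambda(t)=\int_0^\tau g_t\lambda$. From now on $N=N(n)$, the observed points are $s_1<\dots<s_N$, and $\hat\mu$ is the average of their jumps, with $\hat\mu=0$ if $N=0$. Put $K=\lfloor n/\tau\rfloor$. The estimator of [9] is, almost surely,

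$$\hat\psi_n(t)=\hat\mu\sum_{s_l<K\tau}\frac{g_t(s_l)}{K}.\tag{2.1}$$

Using the points of the last, incomplete period as well gives

$$\tilde\psi_n(t)=\hat\mu\sum_{l=1}^N\frac{g_t(s_l)}{g_n(s_l)}.\tag{2.2}$$

The two estimators agree when $n/\tau$ is an integer.

**Theorem 1** (Exact bias and variance)**.** *Both estimators are unbiased. With $\nu=\Lambda(n)$ and $\beta=(1-e^{-\nu})/\nu$, their variances are*

$$(\mu^2+\sigma^2\beta)\,I+\sigma^2(1-\beta)\frac{\Lambda(t)^2}{\nu},\tag{2.3}$$

*where $I=\int_0^\tau g_t^2\lambda/K$ for $\hat\psi_n(t)$ and $I=\int_0^\tau g_t^2\lambda/g_n$ for $\tilde\psi_n(t)$.*

This confirms the variance expansion in [9, Theorem 2]. It corrects the bias $-\psi(t)e^{-\theta n}+o(e^{-n})$ stated in [9, Theorem 1], which fails when $\theta\le1$ and $\psi(t)\ne0$. That term arises from replacing conditional expectations by unconditional ones in [9, (4.1)].

Now fix positive times $t_1,\dots,t_m$, and write $\psi$, $\hat\psi$ and $\tilde\psi$ for the vectors of values at these times. An estimator $\delta$ is a measurable function of the data with values in $\mathbb R^m$, and its risk is $R(\delta)=\mathbf E|\delta-\psi|^2$. It is *admissible over a class $\mathcal F$* if no estimator has risk at most $R(\delta)$ for all $\lambda$ and all $F\in\mathcal F$, with strict inequality somewhere. Put

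$$d=\dim\operatorname{span}\{g_{t_1},\dots,g_{t_m}\}.$$

For instance, $d=m$ for distinct times in $(0,\tau]$, while $d\le2$ for any number of times of the form $t+k\tau$ with $t$ fixed.

Let $F_0$ be a nondegenerate law and let $\kappa(b)=\log\int e^{bx}F_0(dx)$. Suppose that the set where $\kappa$ is finite is an open interval $(b_-,b_+)$. The laws

$$F_b(dx)=e^{bx-\kappa(b)}F_0(dx),\qquad b_-<b<b_+,\tag{2.4}$$

form a regular natural exponential family, with mean $\mu=\kappa'(b)$. Writing $x_+=\max(x,0)$, our test is

$$\int_{b_-}^0\frac{db}{(1+\kappa(b)_+)^{d-1}}=\int_0^{b_+}\frac{db}{(1+\kappa(b)_+)^{d-1}}=\infty.\tag{2.5}$$

**Theorem 2** (Lower bound)**.** *Suppose that the family (2.4) satisfies (2.5) and that, for some constant $C$,*

$$|\kappa'(b)|\le C(1+\kappa(b)_+)\quad\text{for all }b.\tag{2.6}$$

*If $R(\delta)\le R(\tilde\psi)$ for all $\lambda$ and all $F_b$, then $\delta=\tilde\psi$ almost surely under each of them. In particular, $\tilde\psi$ is admissible over the family.*

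**Theorem 3** (Uniform improvements)**.**

(i) *If $d\ge3$, there is an estimator $\delta$ with $R(\delta)\le R(\tilde\psi)$ for all $\lambda$ and all $F$ with finite variance.*

(ii) *If the family (2.4) violates (2.5), there is an estimator $\delta$ with $R(\delta)\le R(\tilde\psi)$ for all $\lambda$ and all $F_b$. Condition (2.6) is not needed.*

*In both cases the inequality is strict when $\lambda>0$ everywhere and $\mu^2+\sigma^2>0$.*

**Corollary** (Nonparametric jumps)**.** *Let $\mathcal F$ consist of all laws with finite variance on a given interval of positive length, possibly unbounded, or of all such laws that have a density. Then $\tilde\psi$ is admissible over $\mathcal F$ if and only if $d\le2$. The estimator $\hat\psi$ is admissible over $\mathcal F$ if and only if $d\le2$ and $n/\tau$ is an integer.*

Thus, at a single time and in the model of [9], passing from (2.1) to (2.2) is an improvement that cannot be carried further. For every $n\ge\tau$, an estimator whose mean squared error is below the variance of $\tilde\psi_n(t)$ at some $(\lambda,F)$ must be above it at another.

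Theorems 2 and 3 also give the following examples.

| Family of jump laws | $\kappa(b)$ | $\tilde\psi$ is admissible exactly when |
|---|---|---|
| $F_0$ with bounded support | $O(\lvert b\rvert)$ | $d\le2$ |
| $F_0(dx)\propto\exp(-e^{x^\gamma})\,dx$ on $x>0$, with $\gamma\ge1$ | $\asymp b(\log b)^{1/\gamma}$ as $b\to\infty$ | $d\le2$ |
| the same, with $0<\gamma<1$ | $\asymp b(\log b)^{1/\gamma}$ as $b\to\infty$ | $d=1$ |
| normal, known variance | $\sigma^2b^2/2$ | $d=1$ |
| Poisson | $e^b-1$ | $d=1$ |
| gamma, known shape $k$ | $-k\log(1-b)$ | never |

Only the second and third rows need comment. Integrating over the unit interval ending at $(\log b)^{1/\gamma}$ gives the lower bound on $\kappa$. The upper bound holds because $bx\le e^{x^\gamma}/2$ for $x\ge(2\log b)^{1/\gamma}$ and large $b$. Condition (2.6) then follows from $\kappa'(b)\le\kappa(2b)/b$ for $b>0$, since $\kappa'$ is positive and increasing. On this scale, the Stein effect for $d=2$ disappears exactly at doubly exponential tails.

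We do not know whether (2.6) can be removed from Theorem 2. The gains in Theorem 3 have not been optimized and may be very small.

## 3. Some Technical Lemmas

The residues of $t_1,\dots,t_m,n$ modulo $\tau$ cut $[0,\tau)$ into finitely many intervals. We call them cells and index them by $j\in J$. Let $S_j$ count the observed points whose residue lies in cell $j$. The $S_j$ are independent Poisson variables, with means $\alpha_j$ say. Let $u_j\in[0,\infty)^m$ be the value of $(g_{t_i}/g_n)_{i\le m}$ on cell $j$. Then

$$\tilde\psi=\hat\mu\sum_jS_ju_j,\qquad\psi=\mu\sum_j\alpha_ju_j.\tag{3.1}$$

A cell is *null* if $u_j=0$. The space

$$\mathcal U=\{(\langle y,u_j\rangle)_{j\in J}:y\in\mathbb R^m\}$$

has dimension $d$ and is spanned by nonnegative vectors. Positive constants $c,C$ may depend on the times, $n$, $\tau$ and $F_0$. Subscripts show any further dependence.

The first two lemmas concern a submodel. Assume $(b_-,b_+)=\mathbb R$ and fix a nonempty $J'\subset J$. For $a\in\mathbb R^{J'}$, let $\mathbf P_{a,b}$ be the law of the data when $F=F_b$ and $\lambda$ is constant on each cell, with $\alpha_j=e^{a_j}$ on $J'$ and $\alpha_j=0$ elsewhere. With sums running over $J'$, put

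$$\ell=\log\sum_je^{a_j},\qquad\bar u=\sum_je^{a_j-\ell}u_j,\qquad\hat u=\frac1N\sum_jS_ju_j .$$

Let $G=\{S_j\ge1\text{ for all }j\in J'\}$, and define two measures, neither depending on $b$, by

$$\pi(da)=\mathbf P_{a,b}(G)\,da,\qquad\rho(da)=\mathbf E_{a,b}\big[1_G|\hat u-\bar u|^2\big]\,da.$$

We also use the vector-valued operators

$$A=\sum_ju_j\,\partial_{a_j},\qquad V=\kappa'(b)A+\bar u\,\partial_b.$$

**Lemma 1.** *Let $\delta=\tilde\psi+f$, where $f=0$ almost surely outside $G$. Suppose that $R(\delta)\le R(\tilde\psi)$ under every $\mathbf P_{a,b}$. Then every compactly supported Lipschitz function $h(a,b)$ satisfies*

$$\iint h^2\,\mathbf E_{a,b}|f|^2\,da\,db\le32\iint|Vh|^2\,\pi(da)\,db+32\iint(\partial_bh)^2\,\rho(da)\,db.\tag{3.2}$$

**Proof.** The density of $\mathbf P_{a,b}$ with respect to $\mathbf P_{0,0}$ is

$$p=\exp\Big\{\sum_j(a_jS_j-e^{a_j}+1)+N(b\hat\mu-\kappa(b))\Big\}.$$

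By (3.1), on $G$ we have

$$(\tilde\psi-\psi)\,p=\kappa'(b)Ap+\hat u\,\partial_bp.\tag{3.3}$$

The risk inequality says that $\mathbf E|f|^2+2\mathbf E\langle f,\tilde\psi-\psi\rangle\le0$. It also implies $\mathbf E|f|^2\le4R(\tilde\psi)$, which is locally bounded in $(a,b)$. So the left side $Z$ of (3.2) is finite, and Fubini's theorem applies below.

Multiply the risk inequality by $h^2$ and integrate over $(a,b)$. For fixed data, integrate by parts using (3.3), noting that $\kappa'(b)$ does not depend on $a$ and $\hat u$ does not depend on $b$. This gives

$$Z\le4\iint h\,\mathbf E_{a,b}\big\langle f,\;Vh+(\hat u-\bar u)\partial_bh\big\rangle\,da\,db.$$

Since $f$ vanishes outside $G$, the Cauchy–Schwarz inequality yields

$$Z\le16\iint\mathbf E_{a,b}\big[1_G|Vh+(\hat u-\bar u)\partial_bh|^2\big]\,da\,db,$$

and (3.2) follows. ∎

Let $\mathcal U'$ be the restriction of $\mathcal U$ to $J'$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{J'}$ onto the orthogonal complement of $\mathcal U'$.

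**Lemma 2.** *We have $\int(1+\ell_+)\,d\rho<\infty$. Moreover, for $L\ge1$ and $y\in\mathbb R$,*

$$\pi\{a:|\Pi a|\le2L,\ |\ell-y|\le L^2\}\le C_L(1+y_+)^{d-1}.\tag{3.4}$$

**Proof.** Fix a value $S$ of the counts in $G$. Its probability, integrated against $da$, has total mass $\prod_jS_j^{-1}$. Under the normalized measure the $e^{a_j}$ are independent gamma variables with shapes $S_j$. Hence $e^\ell$ is gamma with shape $N$ and is independent of the Dirichlet vector $(e^{a_j-\ell})_j$. The coordinates of this vector have means $S_j/N$ and variances at most $1/N$.

It follows that the mean of $(1+\ell_+)|\hat u-\bar u|^2$ is at most $C(1+\log(1+N))/N$, which is at most $CN^{-1/2}$. As $N\ge S_j$ for each $j$,

$$\int(1+\ell_+)\,d\rho\le C\sum_{S\in G}\prod_{j\in J'}S_j^{-1-1/(2|J'|)}<\infty.$$

Let $B$ be the set in (3.4). We use the bounds

$$\mathbf P_{a,b}(G)\le\prod_j\min(1,e^{a_j}),\qquad\max_ja_j\le y+L^2\ \text{ on }B.$$

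For any fixed $y_0$, they show that $\pi(B)$ is bounded over $y\le y_0$.

The null coordinates vanish on $\mathcal U'$, so on $B$ they satisfy $|a_j|\le2L$. We can therefore choose $y_0=y_0(L)\ge1$ so that, for $y>y_0$, null cells contribute at most half of $e^\ell$ on $B$. If $\mathcal U'=\{0\}$, then $B$ is empty for such $y$.

Otherwise, choose $v\in\mathcal U'$ that is positive on all non-null cells. Along a line parallel to $v$, the vector $\Pi a$ is constant and $\ell$ is nondecreasing. Within $B$, the derivative $\sum_je^{a_j-\ell}v(j)$ of $\ell$ is at least $c$. Each such line thus meets $B$ in a set of length at most $C_L$.

For an integer $k\ge0$, let $B_k$ be the part of $B$ where $k\le(-\min_ja_j)_+<k+1$. There $\mathbf P_{a,b}(G)\le e^{-k}$ and $|a|\le C_L(y+k)$. The projection of $B_k$ onto $v^\perp$ lies in the product of two balls. One has radius $2L$ and lies in $(\mathcal U')^\perp$. The other has radius $C_L(y+k)$ and lies in $\mathcal U'\cap v^\perp$, whose dimension is at most $d-1$. Hence

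$$\pi(B)\le C_L\sum_{k\ge0}e^{-k}(y+k)^{d-1}\le C_L\,y^{d-1}.\qquad∎$$

The remaining two lemmas concern the full model.

**Lemma 3.** *Let $r=\min(d,3)$. There are distinct cells $j_1,\dots,j_r$ and nonnegative vectors $v_1,\dots,v_r\in\mathcal U$ such that $v_i(j_i)=1$ and $v_i(j_k)=0$ for $k>i$. If $d=2$, we may also require $v_2(j_1)=0$. If $d\le2$, then $\sum_iv_i$ is positive on every non-null cell.*

**Proof.** The set $\mathcal K=\mathcal U\cap[0,\infty)^J$ is a pointed polyhedral cone of dimension $d$. Take a chain of faces $\{0\}=\mathcal K_0\subset\dots\subset\mathcal K_r$ with $\dim\mathcal K_i=i$. Every face is obtained by setting certain coordinates to zero. So some coordinate $j_i$ vanishes on $\mathcal K_{i-1}$ but not on $\mathcal K_i$. Choose $v_i\in\mathcal K_i$ with $v_i(j_i)=1$.

If $d=2$, the cone has two edges. Take $v_2$ on the edge other than $\mathcal K_1$, and take for $j_1$ a coordinate that vanishes on this edge but not on $\mathcal K$. Finally, if $d\le2$, the $v_i$ form a basis of $\mathcal U$, so they vanish simultaneously only on null cells. ∎

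Fix these vectors, and choose $y_i\in\mathbb R^m$ with $\langle y_i,u_j\rangle=v_i(j)$ for all $j$. With $e_j$ denoting the coordinate vectors, define

$$D_if(S)=\sum_jv_i(j)\,S_j\,\{f(S)-f(S-e_j)\},$$

where terms with $S_j=0$ are zero.

**Lemma 4.** *Let $w_1,\dots,w_r$ be bounded functions of $S$ that vanish at $S=0$. Let $\Phi$ be a function of $S$ and the observed jumps such that $\mathbf E(\Phi^2\mid S)$ is bounded, and put $\bar\Phi(S)=\mathbf E(\Phi\mid S)$. Then the estimator*

$$\delta=\tilde\psi-\varepsilon\,\Phi\sum_iw_iy_i\tag{3.5}$$

*satisfies*

$$R(\delta)-R(\tilde\psi)=\varepsilon^2\,\mathbf E\Big[\Phi^2\Big|\sum_iw_iy_i\Big|^2\Big]-2\varepsilon\,\mathbf EQ,\tag{3.6}$$

*where $Q=0$ if $N=0$, and otherwise*

$$Q=\operatorname{Cov}\Big(\Phi,\sum_{l=1}^NX_l\,\Big|\,S\Big)\sum_iw_i\frac{\langle v_i,S\rangle}{N}+\mu\sum_iD_i(w_i\bar\Phi).\tag{3.7}$$

**Proof.** By (3.1),

$$\langle y_i,\tilde\psi-\psi\rangle=\langle v_i,S\rangle(\hat\mu-\mu)+\mu\langle v_i,S-\alpha\rangle.$$

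Multiply by $w_i\Phi$, sum over $i$ and condition on $S$. The first term gives the first term of (3.7). For the second, apply the identity $\alpha_j\mathbf Ef(S)=\mathbf E[S_jf(S-e_j)]$ to $f=w_i\bar\Phi$. This identity follows by shifting the index in the Poisson sum. Expanding the square in $R(\delta)$ now gives (3.6). ∎

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Each estimator has the form $\hat\mu W$ with $W=\sum_lu(s_l)$, for a bounded function $u$ satisfying $\int_0^nu\lambda=\Lambda(t)$ and $\int_0^nu^2\lambda=I$. Since $W=0$ when $N=0$, the conditional mean of $\hat\mu W$ given the points is always $\mu W$. So the estimator is unbiased, and its variance is

$$\mu^2I+\sigma^2\,\mathbf E[W^2/N;\,N\ge1].$$

Given $N\ge1$, the unordered points are independent with density $\lambda/\nu$. Therefore

$$\mathbf E[W^2/N\mid N]=\frac I\nu+(N-1)\frac{\Lambda(t)^2}{\nu^2}.$$

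As $\mathbf P(N\ge1)=\nu\beta$ and $\mathbf E[N-1;\,N\ge1]=\nu(1-\beta)$, we obtain (2.3). ∎

**Proof of Theorem 2.** The integrands in (2.5) are at most one, so $(b_-,b_+)=\mathbb R$. Let $f=\delta-\tilde\psi$. We show by induction on $|J'|$ that $f=0$ almost surely in the submodel belonging to $J'$.

For $J'=\emptyset$, the claim is that $\delta=0$ on the empty sample. Let a constant intensity tend to zero, with $b$ fixed. Then $R(\tilde\psi)\to0$, $\psi\to0$ and $\mathbf P(N=0)\to1$, which proves the claim.

Now let $J'\neq\emptyset$. Conditioning on $S_j=0$ gives the submodel for $J'\setminus\{j\}$. By the induction hypothesis, $f=0$ almost surely outside $G$, so Lemma 1 applies. We shall make the right side of (3.2) arbitrarily small while keeping $h=1$ on the set $\{|a|\le1,|b|\le1\}$.

Put $\zeta=\ell-\kappa(b)$. Each component of $A$ differentiates along a vector of $\mathcal U'$, and $A\ell=\bar u$. Consequently

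$$V(\Pi a)=0,\qquad V\zeta=\kappa'(b)\bar u-\bar u\,\kappa'(b)=0.\tag{4.1}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $L$, let $\chi(z)=\phi(\log|z|/\log L)$, with $\chi(0)=1$. Thus $\chi=1$ for $|z|\le L$ and $\chi=0$ for $|z|\ge L^2$, and $|\chi'(z)|\le C/(|z|\log L)$.

Given $\varepsilon>0$, choose a compactly supported Lipschitz function $\eta:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$, such that

$$\int\eta'(b)^2\,(1+\kappa(b)_+)^{d-1}\,db\le\varepsilon.\tag{4.2}$$

To do so, let $\eta$ fall from $1$ to $0$ on $[1,T]$ with derivative proportional to $(1+\kappa_+)^{1-d}$. This interval contributes $\big(\int_1^T(1+\kappa_+)^{1-d}\big)^{-1}$ to (4.2), which tends to zero as $T\to\infty$ by (2.5). The negative half-line is treated in the same way.

For $L'\ge1$, take

$$h(a,b)=\phi(|\Pi a|/L)\;\chi(\zeta)\;\eta(b)\;\phi(|a|/L').$$

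By (4.1), $V$ annihilates the first two factors. Hence $|Vh|\le C|\eta'|+C\eta|\kappa'|/L'$, and $Vh$ vanishes outside the set in (3.4) with $y=\kappa(b)$. Lemma 2 and (4.2) give

$$\iint|Vh|^2\,d\pi\,db\le C_L\,\varepsilon+C_{L,\eta}/L'^2.\tag{4.3}$$

Next, $|\partial_bh|\le|\kappa'(b)\chi'(\zeta)|+|\eta'(b)|$. By (2.6), $|\kappa'(b)|\le C(1+\ell_++|\zeta|)$. The strictly convex function $\kappa$ has at most two intervals of monotonicity. For fixed $a$, substitute $z=\ell-\kappa(b)$ on each of them to obtain

$$\int\kappa'(b)^2\chi'(\zeta)^2\,db\le C\int_L^{L^2}\frac{1+\ell_++z}{z^2\log^2L}\,dz\le\frac{C(1+\ell_+)}{\log L}.$$

The first part of Lemma 2 and (4.2) now give

$$\iint(\partial_bh)^2\,d\rho\,db\le\frac C{\log L}+C\varepsilon.\tag{4.4}$$

Choose first $L$ large, then $\varepsilon$ small, and then $L'$ large. By (3.2), (4.3) and (4.4), the integral of $\mathbf E_{a,b}|f|^2$ over $\{|a|\le1,|b|\le1\}$ is zero. The laws $\mathbf P_{a,b}$ are mutually absolutely continuous, so $f=0$ almost surely under each of them. This finishes the induction.

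Finally, take $J'=J$. The law of the data under any $\lambda$ and any $F_b$ is absolutely continuous with respect to $\mathbf P_{0,0}$, and the theorem follows. ∎

In the next two proofs, $H_i=\sum_{k=1}^{S_{j_i}}1/k$ is the harmonic number of the count in cell $j_i$.

**Proof of Theorem 3(i).** The matrix $(v_i(j_k))$ is triangular with unit diagonal. So we can choose $\gamma_3=1$, then $\gamma_2$, and then $\gamma_1$ in $(0,1]$ such that

$$\sum_kv_i(j_k)\gamma_k\le1.1\,\gamma_i,\qquad i=1,2,3.$$

Let $G=\{S_{j_1},S_{j_2},S_{j_3}\ge1\}$. In (3.5) take

$$\Phi=\hat\mu,\qquad H=40+\sum_k\gamma_kH_k,\qquad w_i=1_G\,H_i/H^2.$$

Removing one point from cell $j_k$ lowers $H_k$ by $1/S_{j_k}$. On $G$, the mean value theorem therefore gives

$$S_{j_k}\{w_i(S)-w_i(S-e_{j_k})\}\ge\frac{1_{\{i=k\}}}{H^2}-\frac{2\gamma_kH_i}{(H-1)^3}.$$

This remains true if $S-e_{j_k}\notin G$, because the indicator only lowers the subtracted term. Multiply by $v_i(j_k)$ and sum over $i$ and $k$. Since $(H/(H-1))^3\le1.1$, we get

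$$\sum_iD_iw_i\ge\frac3{H^2}-\frac{2.2\,H}{(H-1)^3}\ge\frac1{2H^2}\quad\text{on }G.$$

Outside $G$, both $w_i$ and $D_iw_i$ vanish.

On $G$ we also have $\sum_iw_i\langle v_i,S\rangle\ge3/H^2$ and $|\sum_iw_iy_i|^2\le C_1/H^2$, where $C_1$ does not depend on $\lambda$ or $F$. For $N\ge1$, the covariance in (3.7) is $\sigma^2$, while $\bar\Phi=\mu$ and $\mathbf E(\Phi^2\mid S)=\mu^2+\sigma^2/N$. With $\varepsilon=1/(2C_1)$, Lemma 4 yields

$$R(\delta)-R(\tilde\psi)\le-\frac\varepsilon2\,\mathbf E\Big[\frac{1_G}{H^2}\Big(\mu^2+\frac{\sigma^2}N\Big)\Big].$$

This proves (i), including the statement about strictness. ∎

**Proof of Theorem 3(ii).** By (i), we may assume $d\le2$. Changing the sign of the jumps if necessary, we may also assume that the second integral in (2.5) converges. Then, as $b\uparrow b_+$,

$$\kappa'(b)\to\infty\qquad\text{and}\qquad\kappa(b)-bx\to\infty\ \text{ for every }x.\tag{4.5}$$

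Indeed, if $b_+<\infty$, then $\kappa(b)\to\infty$ by Fatou's lemma, and convexity gives (4.5). If $b_+=\infty$, an upper bound on $\kappa'$ would give $\kappa(b)_+\le Cb$ and make the integral diverge. So $\kappa'\to\infty$, and (4.5) holds again. In particular, the support of $F_0$ is unbounded above.

*Step 1: reduction to positive jumps.* The points with positive jumps form a compound cyclic Poisson process, independent of the other points. Its jump laws $F_b(\cdot\mid X>0)$ belong to the family generated by $F_0(\cdot\mid X>0)$. On $[0,b_+)$, the cumulant function of this family differs from $\kappa$ by a bounded amount. The integral therefore still converges, and (4.5) still holds.

Suppose that $\tilde\psi-\xi$ has the required properties for this family, where $\xi=\varepsilon\Phi\sum_iw_iy_i$ with $\varepsilon,\Phi,w_i\ge0$. In the original model use $\tilde\psi-1_B\,\xi$, where $B$ is the event that no observed jump is nonpositive. Let $\mathbf E^+$ and $\psi^+$ refer to the process of positive jumps. The change in risk is

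$$\mathbf P(B)\,\mathbf E^+\Big[|\xi|^2-2\langle\xi,\tilde\psi-\psi^+\rangle+2\langle\xi,\psi-\psi^+\rangle\Big].$$

The last term is nonpositive, since $\langle y_i,\psi-\psi^+\rangle=\mathbf E[X_1;X_1\le0]\,\langle v_i,\alpha\rangle\le0$. The first two terms give the change in risk for positive jumps. Hence we may assume from now on that $F_0$ is carried by $(0,\infty)$, so that $\mu>0$.

*Step 2: the weights.* Put $M=\min_{i\le d}S_{j_i}$. Let $G$ be the event that $M\ge1$ and all null cells are empty, and let $G'=G\cap\{M\ge3\}$.

If $d=1$, set $H=1$ and $w_1=1_G$. If $d=2$, set $H=H_1+H_2$ and $w_i=1_GH_i/H^2$.

For a function $f$ of the counts in the cells $j_i$ and in the null cells, Lemma 3 gives $D_if=S_{j_i}\{f(S)-f(S-e_{j_i})\}$. Since $\sum_{k<M}1/k\ge\log M$, on $G'$ we have

$$w_i(S)\le\frac1H,\qquad\min\{w_i(S),\,w_i(S-e_{j_i})\}\ge\frac{(\log M)^{d-1}}{H^2}.\tag{4.6}$$

We claim also that

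$$\sum_iD_iw_i\ge0\quad\text{on }G'.\tag{4.7}$$

For $d=1$ the sum is zero. For $d=2$, write $z_i=1/S_{j_i}$. Direct calculation gives

$$D_iw_i=\frac{H(H-2H_i)+H_iz_i}{H^2(H-z_i)^2},$$

and hence

$$D_1w_1+D_2w_2\ge\frac{H_2-H_1}H\Big\{\frac1{(H-z_1)^2}-\frac1{(H-z_2)^2}\Big\}.$$

Both factors have the sign of $S_{j_2}-S_{j_1}$, which proves (4.7).

*Step 3: the factor $\Phi$.* On $[0,b_+)$ the function $\kappa$ increases from $0$ to $\infty$. For $k\ge3$, define $b_k$ by $\kappa(b_k)=\frac12\log k$, and put

$$\omega_k=\frac1{(\log k)^{d-1}\,\kappa'(b_k)}.$$

This sequence decreases. Compare $\sum_k\omega_k/k$ with an integral and substitute $k=e^{2\kappa(b)}$. This gives

$$\sum_{k\ge4}\frac{\omega_k}k\le2\int_{b_3}^{b_+}\frac{db}{(2\kappa(b))^{d-1}}<\infty.\tag{4.8}$$

Fix $x_0$ with $F_0((0,x_0))>0$, and let

$$\Phi=\sum_{k=3}^M\frac{\omega_k}k\,1\{X_1>x_0,\dots,X_k>x_0\},$$

with $\Phi=0$ if $M\le2$. Only observed jumps are used, because $M\le N$.

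Write $p=\mathbf P(X_1\le x_0)$ and $q=1-p$, so that $0<p<1$. Put

$$\Delta=\mathbf E(X_1\mid X_1>x_0)-\mu=p\,\{\mathbf E(X_1\mid X_1>x_0)-\mathbf E(X_1\mid X_1\le x_0)\}.\tag{4.9}$$

By independence of the jumps and (4.8),

$$\bar\Phi=\sum_{k=3}^M\frac{\omega_kq^k}k,\qquad\operatorname{Cov}\Big(\Phi,\sum_lX_l\,\Big|\,S\Big)=\Delta\sum_{k=3}^M\omega_kq^k,\qquad\mathbf E(\Phi^2\mid S)\le Cq^3.\tag{4.10}$$

Outside $G'$ we have $Q=0$ and $\Phi w_i=0$. On $G'$ we use the product rule

$$D_i(w_i\bar\Phi)=\bar\Phi\,D_iw_i+w_i(S-e_{j_i})\,D_i\bar\Phi.$$

Here $D_i\bar\Phi\ge0$, and $D_i\bar\Phi=\omega_Mq^M$ for an index $i$ with $S_{j_i}=M$. Moreover $\sum_i\langle v_i,S\rangle\ge cN$ on $G'$, by Lemma 3. Thus (3.7), (4.6), (4.7) and (4.10) give

$$Q\ge\frac{c\,\Gamma}{H^2}\ \text{ on }G',\qquad\text{where}\quad\Gamma=(\log M)^{d-1}\Big\{\Delta\sum_{k=3}^M\omega_kq^k+\mu\,\omega_Mq^M\Big\}.\tag{4.11}$$

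*Step 4: a uniform bound on $\Gamma$.* We show that

$$\Gamma\ge c\,q^3\qquad\text{for all }b\text{ and all }M\ge3.\tag{4.12}$$

For $b\ge0$ we have $F_0((0,x_0])\,e^{-\kappa(b)}\le p\le e^{bx_0-\kappa(b)}$. By (4.5), there is $b^*\in(0,b_+)$ such that, for all $b\ge b^*$,

$$\mu\ge2x_0,\qquad p\le1/6,\qquad1/p\le e^{2\kappa(b)}.$$

Suppose first that $b\le b^*$. The family has monotone likelihood ratio, so $p$ is nonincreasing in $b$ and $\mathbf E(X_1\mid X_1\le x_0)$ is nondecreasing. By (4.9), $\Delta$ is at least the value of $p\{x_0-\mathbf E(X_1\mid X_1\le x_0)\}$ at $b^*$, which is positive. The term $k=3$ in (4.11) then gives (4.12).

Suppose next that $b\ge b^*$. Then (4.9) gives $\Delta\ge p(\mu-x_0)\ge p\mu/2$. Let $k^*=\min(M,\lfloor1/p\rfloor)$. Then $k^*\ge3$ and $q^{k^*}\ge(1-p)^{1/p}\ge1/4$.

If $k^*=M$, the second term in the braces in (4.11) is at least $\mu\omega_{k^*}/4$. If $k^*<M$, then $p(k^*-2)\ge1-3p\ge1/2$, and the first term is at least

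$$\frac{p\mu}2\,(k^*-2)\,\frac{\omega_{k^*}}4\ge\frac{\mu\,\omega_{k^*}}{16}.$$

Since $k^*\le e^{2\kappa(b)}$, we have $b_{k^*}\le b$, and so $\kappa'(b_{k^*})\le\mu$. In both cases,

$$\Gamma\ge\frac1{16}\Big(\frac{\log M}{\log k^*}\Big)^{d-1}\frac\mu{\kappa'(b_{k^*})}\ge\frac1{16}.$$

This proves (4.12).

Combining (3.6), (4.6) and (4.10)–(4.12), we find

$$R(\delta)-R(\tilde\psi)\le(C\varepsilon^2-c\,\varepsilon)\,q^3\,\mathbf E\big[1_{G'}/H^2\big],$$

with $c$ and $C$ independent of $\lambda$ and $b$. Take $\varepsilon=c/(2C)$. The right side is then nonpositive. It is negative when $\lambda>0$ everywhere, because $\mathbf P(G')>0$ in that case. ∎

**Proof of the Corollary.** Let $d\le2$, and suppose that $R(\delta)\le R(\tilde\psi)$ for all $\lambda$ and all laws in $\mathcal F$. Fix $F\in\mathcal F$ and a uniform law $U\in\mathcal F$. For large $T$, let $F_0$ be the normalized restriction of $F+U$ to $[-T,T]$.

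The family generated by $F_0$ lies in $\mathcal F$ and has $|\kappa'|\le T$, so it satisfies (2.5) and (2.6). By Theorem 2, $\delta=\tilde\psi$ almost surely under $F_0$. Hence the same holds under $F$ on the event that all observed jumps lie in $[-T,T]$. Letting $T\to\infty$ shows that $\tilde\psi$ is admissible. For $d\ge3$ it is inadmissible by Theorem 3(i).

If $n/\tau$ is an integer, then $\hat\psi=\tilde\psi$ almost surely. Otherwise $g_n\ge K$ everywhere, and $g_n=K+1$ on an interval starting at $0$ on which $g_{t_1}\ge1$. Theorem 1 then gives $R(\tilde\psi)\le R(\hat\psi)$, with strict inequality when $\lambda>0$ everywhere and $\mu^2+\sigma^2>0$. ∎
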